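# When Products of Traces Recover the Determinant: Convergence Criteria, Optimal Weights, and Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sao's $k_{0:m}$ estimator approximates $n^{-1}\log\det A$ by a fixed linear combination of the numbers $\log(\operatorname{tr}(A^j)/n)$, $j\le m$. It thus approximates the determinant by a product of powers of normalized traces. We ask whether such products approach the determinant as more traces are used, with Sao's weights or with any others.

With Sao's weights, they do if and only if $\operatorname{tr}A^z$ has no zero with $\operatorname{Re}z>0$. This condition fails for almost every positive definite matrix of order $n\ge3$. When the largest eigenvalue is simple, it holds only for spectra built from cyclotomic polynomials. Other weights converge for every matrix.

No weights converge uniformly, even when the condition number $\kappa$ is close to $1$. We determine the best worst-case error up to an absolute factor, for every $\kappa$ and every finite set of positive exponents, and we attain that order with closed-form weights. With unlimited integer powers the error stops at a positive floor, asymptotic to $\frac{e}{\sqrt{8\pi}}(\log\kappa)^{3/2}\exp\bigl(-\frac{\pi^2}{2\log\kappa}\bigr)$ as $\kappa\downarrow1$.

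## 1 Introduction

Let $A$ be symmetric positive definite (SPD) of order $n$, and put
$$K(t)=K_A(t)=\log\frac{\operatorname{tr}A^t}{n},\qquad\text{so that}\qquad K'(0)=\frac1n\log\det A .$$
Sao [1] estimates $K'(0)$ by differentiating the polynomial that interpolates $K$ at $0,1,\dots,m$:
$$k_{0:m}(A)=\sum_{j=1}^m\frac{(-1)^{j-1}}{j}\binom mj K(j).$$
We call any estimator $\sum_j w_jK(t_j)$ whose weights do not depend on $A$ *log-linear*. The experiments in [1] stop improving after a few traces, which is attributed there to polynomial interpolation and the Taylor radius of $K$. This leaves a basic question.

***Can log-linear estimators be made arbitrarily accurate by using more traces?***

### 1.1 The Cost of the Logarithm

The traces contain enough information. If the condition number is at most $\kappa$, the eigenvalues of $nA/\operatorname{tr}A$ lie in $[1/\kappa,\kappa]$. Polynomial approximation of $\log$ on that interval, as in [2], gives an error that decays geometrically in $m$, uniformly in $n$. Accordingly, the saturation theorem of [1] fixes $m$ and lets $\kappa\to\infty$.

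We fix $\kappa$ and let $m\to\infty$. Any obstruction in this regime comes from combining the logarithms of the traces linearly.

### 1.2 Our Approach: Complex Exponents

For a single matrix, we write the error as a contour integral governed by the zeros of $\operatorname{tr}A^z$. For the worst case, we map a zero-free strip to the unit disc. There every $K$ is a mixture of two-point functions, and choosing weights becomes an approximation problem in one variable. One Blaschke product supplies good weights. A second, built on the critical points of the first, supplies the matching lower bound.

### 1.3 Contributions

1. **When does $k_{0:m}$ converge?** Exactly when $\operatorname{tr}A^z\ne0$ for $\operatorname{Re}z>0$. Otherwise the zeros determine the rate of divergence (Theorem 3.1).
2. **Which spectra qualify?** Almost none. Those with a simple largest eigenvalue are cyclotomic (Theorem 3.2).
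3. **Can other weights converge for every matrix?** Yes (Proposition 3.3).
4. **What is the best worst-case error?** For exponents $t_1,\dots,t_m>0$, it lies between $1/24$ and $1$ times
$$\log\kappa\cdot\frac{\prod_j\tanh(\frac14t_j\log\kappa)}{1+\sum_j\kappa^{-t_j/2}} .$$
We find its exact asymptotics when the denominator is large (Theorems 5.1, 6.1 and 6.2). For integer exponents it has a positive floor (Corollary 6.3).
5. **How far is $k_{0:m}$ from optimal?** As $\kappa\downarrow1$, its best order has worst-case error about $e^{-\pi^2/(3\log\kappa)}$, against the optimal $e^{-\pi^2/(2\log\kappa)}$ (Proposition 6.4).

**Scope.** Traces are exact, and worst cases range over all dimensions. The results are analytic, and we report no experiments.

**Organization.** Section 2 covers notation and earlier work. Section 3 treats a fixed matrix. Sections 4–6 treat the worst case. Two longer proofs are in the appendix.

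## 2 Background and Related Work

### 2.1 Problem Setup and Notation

Write $L=\log\kappa>0$. If $A$ has condition number at most $\kappa$ and $|\operatorname{Im}z|<\pi/L$, the numbers $\lambda_i^z$ lie in a common open half-plane bounded by a line through $0$. Hence $K$ is holomorphic in this strip.

The error of $k_{0:m}$ is $e_m(A)=\Lambda_mK$, where
$$\Lambda_mf=\sum_{j=1}^m\frac{(-1)^{j-1}}{j}\binom mj\bigl(f(j)-f(0)\bigr)-f'(0)=\sum_{k=1}^m\frac{(-1)^{k-1}}k\Delta^kf(0)-f'(0).$$
Here $\Delta$ is the forward difference, and the two sums come from the Lagrange and Newton forms of the interpolant. The functional $\Lambda_m$ annihilates affine functions.

For $T=\{t_1<\dots<t_m\}\subset(0,\infty)$, define
$$\mathcal E_T(\kappa)=\inf_{w\in\mathbb R^m}\ \sup_{\operatorname{cond}A\le\kappa}\Bigl|\sum_jw_jK_A(t_j)-K_A'(0)\Bigr| .$$
Rescaling $A$ shows that the supremum is infinite unless $\sum_jw_jt_j=1$. We call such weights *normalized*. Their error is scale invariant, so dividing $A$ by its mean eigenvalue, as [1] does, changes nothing.

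### 2.2 Newton Series and Zeros of Traces

The link between convergence of a Newton series and holomorphy in a half-plane is classical, as is the contour integral we use [3, 4]. Steps 2 and 3 in the proof of Theorem 3.1 follow that theory. The boundary case requires a separate argument, and it contains the main benchmark of [1].

Vijay et al. [5] and Raj et al. [6] study the related continuation of Rényi entropies. They construct linear weights by mapping a half-strip to the disc and minimizing a quadratic boundary norm. The second paper identifies zeros of $\operatorname{tr}\rho^z$ as obstructions and proves zero-free regions, including the strip above. We know of no earlier determination of the best worst-case error over all weights.

### 2.3 Two-Point Extremals and Optimal Recovery

For one trace, $\exp\mathcal E_{\{1\}}(\kappa)$ is Specht's constant in the reverse arithmetic–geometric mean inequality [7].

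Our Lemma 4.1 is a form of a fact from Bondesson's theory [8]: the function $1/\sum_i c_iu^{\alpha_i}$ is hyperbolically completely monotone when $c_i>0$ and $0\le\alpha_i\le1$. We give a direct proof.

Blaschke products and their arctangents are standard extremal functions in the optimal recovery of bounded analytic and harmonic functions [9, 10]. The functions $K_A$ form a smaller class, so lower bounds for those classes do not apply to it. Our lower bound uses a different test function.

### 2.4 Two Theorems on Integer Polynomials

Let $\Phi_d$ be the $d$-th cyclotomic polynomial, and give the torus $\mathbb T^r$ its Haar probability measure. The following results are used only in Theorem 3.2.

- **Boyd–Smyth [11, 12].** If an integer Laurent polynomial $Q$ in $r$ variables has $\int_{\mathbb T^r}\log|Q|=0$, then $Q=\pm x^{v}\prod_l\Phi_{d_l}(x^{u_l})$ with $v,u_l\in\mathbb Z^r$ and $u_l\neq0$.
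- **Dimitrov [13].** If all roots of a monic integer polynomial of degree $d$ are nonzero and have modulus less than $2^{1/(4d)}$, then they are roots of unity.

## 3 When Does the $k_{0:m}$ Estimator Converge?

In this section $A$ is not a multiple of the identity, and $\kappa$ is its condition number. Put
$$\sigma=\sup\{\operatorname{Re}z:\operatorname{tr}A^z=0\}.$$
The largest eigenvalue dominates for large $\operatorname{Re}z$, so $\sigma<\infty$.

### 3.1 The Zero-Free Criterion

**Theorem 3.1 (Convergence criterion).** *If $\sigma\le0$, then $e_m(A)\to0$. If $\sigma>0$, then*
$$\boxed{\ \limsup_{m\to\infty}\frac{\log|e_m(A)|}{\log m}=\sigma .\ }$$

*Proof.* Let $d$ be the multiplicity of $\lambda_{\max}$, and put $Z(z)=d^{-1}\sum_i(\lambda_i/\lambda_{\max})^z$. Let $f=\log Z$ be the branch that tends to $0$ as $\operatorname{Re}z\to\infty$. It is holomorphic on $\{\operatorname{Re}z>\sigma\}\cup\{|\operatorname{Im}z|<\pi/L\}$, and $e_m=\Lambda_mf$. Define
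$$h(z)=\frac{f(z)-f(0)-zf'(0)}{z^2},\qquad P_m(z)=\prod_{j=1}^m\Bigl(1-\frac zj\Bigr).$$
By Euler's product, $m^zP_m(z)\to1/\Gamma(1-z)$ locally uniformly.

**Step 1: Growth.** On a horizontal line, $\operatorname{Re}Z$ is a nonzero real exponential sum with at most $n$ terms, so it has fewer than $n$ zeros. Hence $|\operatorname{Im}f|\le n\pi$ on $\operatorname{Re}z>\sigma$. The gradient estimate for bounded harmonic functions gives $|f'(z)|\le C/(\operatorname{Re}z-\sigma)$. Thus $f$ is bounded on $\operatorname{Re}z\ge b$ for each $b>\sigma$, and $h=O(1/|z|)$ there.

**Step 2: Upper bound.** Fix $b>\max(\sigma,0)$ and let
$$\Omega=\{\operatorname{Re}z>b\}\cup\{\operatorname{Re}z>\tfrac12,\ |\operatorname{Im}z|<\tfrac{\pi}{2L}\}.$$
Let $H_m$ be the polynomial of degree less than $m$ that interpolates $h$ at $1,\dots,m$. The residue of $1/P_m$ at $j$ is $(-1)^jj\binom mj$, and $e_m=\Lambda_m(z^2h)$. So for $t\in\Omega$,
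$$e_m=-\frac1{2\pi i}\int_{\partial\Omega}\frac{h(z)}{P_m(z)}\,dz,\qquad h(t)-H_m(t)=\frac{P_m(t)}{2\pi i}\int_{\partial\Omega}\frac{h(z)\,dz}{(z-t)P_m(z)}.\tag{1}$$
Fix an integer $J>b$. On $\partial\Omega$ we have $\operatorname{Re}z\le b$, so for $m\ge J$,
$$|P_m(z)|\ge|P_J(z)|\prod_{J<j\le m}(1-b/j)\ge c\,m^{-b}|P_J(z)|.$$
Therefore $e_m=O(m^b)$, and $H_m(t)\to h(t)$ for $\operatorname{Re}t>b$.

**Step 3: Lower bound.** Partial fractions give $tH_m(t)/P_m(t)\to-e_m$ as $t\to\infty$. The difference $H_m-H_{m-1}$ is a multiple of $P_{m-1}$, so it equals $(e_m/m)P_{m-1}$. Hence
$$h(t)=\sum_{m\ge1}\frac{e_m}{m}P_{m-1}(t)\qquad(\operatorname{Re}t>b).$$
If $e_m=O(m^a)$ with $a\ge0$, this series continues $h$, and hence $f$, to $\operatorname{Re}t>a$. Then $Z=e^f$ has no zero there, so $\sigma\le a$. With Step 2, this settles the case $\sigma>0$.

**Step 4: The case $\sigma\le0$.** Now $\operatorname{Im}f$ is bounded on the right half-plane. Transplanted to the disc, $f$ therefore lies in the Hardy space $H^2$. Equivalently, $f(z)/(1+z)$ lies in $H^2$ of the half-plane. Since $h$ is holomorphic near $0$, it lies in that space too. We may thus let $b\downarrow0$ in (1):
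$$e_m=\frac1{2\pi}\int_{\mathbb R}\frac{h(iy)}{P_m(iy)}\,dy=\frac1{2\pi}\int_{\mathbb R}h(iy)\,\Gamma(1-iy)\,m^{iy}\,dy+o(1).$$
The second equality is dominated convergence, with majorant $2|h(iy)|/|1-iy|\in L^1$. The Riemann–Lebesgue lemma gives $e_m\to0$. ∎

**Example.** For $\operatorname{diag}(1,\kappa)$, and for the geometric spectra of [1], all zeros are purely imaginary. The estimator converges for every $\kappa$, although $m$ passes far beyond the Taylor radius. So the Taylor radius is not a divergence criterion, contrary to the claim in [1, §1.3]. For $\operatorname{diag}(1,1,\kappa)$ we have $\sigma=\log2/\log\kappa$, and the estimator diverges for every $\kappa>1$.

### 3.2 Which Spectra Qualify?

**Theorem 3.2 (Cyclotomic spectra).** *Suppose $\lambda_{\max}=\lambda_n$ is simple, and put $q_i=\lambda_i/\lambda_{\max}$ for $i<n$.*

*(a) If the $\log q_i$ are linearly independent over $\mathbb Q$, then $\sum_iq_i^\sigma=1$, and so $\sigma\ge\log(n-1)/\log\kappa$. Hence $k_{0:m}(A)$ is unbounded for almost every SPD matrix of order $n\ge3$.*

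*(b) The sequence $k_{0:m}(A)$ converges if and only if*
$$\operatorname{tr}A^z=\lambda_{\max}^z\prod_l\Phi_{d_l}(a_l^z)\quad\text{for finitely many } d_l\ge2 \text{ and } a_l\in(0,1).$$

*(c) If the sequence does not converge, then $\sigma\ge\log2/(4\log\kappa)$.*

*Proof.* Choose a basis $\omega=(\omega_1,\dots,\omega_r)$ of the additive group generated by the $\log q_i$. Write $-\log q_i=\langle v_i,\omega\rangle$ and $Q(x)=1+\sum_ix^{v_i}$. Then $Z(z)=Q(e^{-z\omega})$, with operations taken coordinatewise.

The curve $y\mapsto e^{-iy\omega}$ is equidistributed in $\mathbb T^r$. So each function $Q(\chi e^{-z\omega})$, $\chi\in\mathbb T^r$, is a limit of vertical translates of $Z$, and it tends to $1$ as $\operatorname{Re}z\to\infty$. Hurwitz's theorem gives
$$Q(\chi e^{-x\omega})\ne0\qquad(\chi\in\mathbb T^r,\ x>\sigma).\tag{2}$$

(a) This computation of $\sigma$ is standard; compare [14]. Take $\omega_i=-\log q_i$ and $\chi=(-1,\dots,-1)$. By (2), the root of $\sum_iq_i^x=1$ is at most $\sigma$. The triangle inequality gives the reverse bound. Repeated eigenvalues and rational dependence occur on a null set of matrices.

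(b) The displayed product has only imaginary zeros, so Theorem 3.1 gives convergence. Conversely, suppose $\sigma\le0$, and let
$$I(x)=\int_{\mathbb T^r}\log|Q(\chi e^{-x\omega})|\,d\chi .$$
For $x>0$, equidistribution and (2) identify $I(x)$ with the mean of $\operatorname{Re}f$ on the line $\operatorname{Re}z=x$. Since $f$ is bounded to the right of this line, Cauchy's theorem on tall rectangles shows that the mean is independent of $x$. Letting $x\to\infty$ shows that it is $0$.

The function $I$ is finite and convex on $\mathbb R$, being a torus average of a plurisubharmonic function. Hence $I(0)=0$, and the Boyd–Smyth theorem factors $Q$. Cyclotomic polynomials are reciprocal up to sign, so $Z(z)=\pm c^z\prod_l\Phi_{d_l}(a_l^z)$ with all $a_l\in(0,1)$. The limit $Z(+\infty)=1$ forces $\pm c^z=1$, and $Z(0)\neq0$ excludes $d_l=1$.

(c) Suppose $\sigma<s$ with $0<sL<\frac14\log2$. We show that $\sigma\le0$.

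For $\omega'$ near $\omega$, we have $Q(\chi e^{-x\omega'})\to1$ uniformly as $x\to\infty$. By (2) and compactness, $Q(\chi e^{-x\omega'})\neq0$ for all $\chi$ and all $x\ge s$, once $\omega'$ is close enough to $\omega$.

Take such an $\omega'=k/l$, with $k\in\mathbb Z^r$ and $l\in\mathbb N$. We may assume that all $\langle v_i,k\rangle$ are positive and that their maximum $d$ satisfies $sd/l<\frac14\log2$. Then $u^dQ(u^{-k_1},\dots,u^{-k_r})$ is a monic integer polynomial of degree $d$. Its roots are nonzero and have modulus less than $e^{s/l}<2^{1/(4d)}$. By Dimitrov's theorem they lie on the unit circle. So $Q(e^{-z\omega'})\ne0$ for $\operatorname{Re}z>0$. Let $\omega'\to\omega$ and apply Hurwitz's theorem. ∎

**Remark.** In case (b) the log-spectrum is symmetric, because each factor is palindromic. So if $\lambda_{\max}$ is simple, $k_{0:m}$ can converge only when $\det A=(\lambda_{\min}\lambda_{\max})^{n/2}$.

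### 3.3 Weights That Always Converge

The divergence above is specific to the Lagrange weights.

**Proposition 3.3 (Universal weights).** *There are finitely supported real sequences $w^{(k)}$ such that $\sum_{j\ge1}w_j^{(k)}K_A(j)\to K_A'(0)$ for every SPD matrix $A$.*

*Proof.* Let $\Omega_k=\{\operatorname{Re}z>k\}\cup\{\operatorname{Re}z>-1,\ |\operatorname{Im}z|<1/k\}$. Consider the bounded holomorphic functions $g$ on $\Omega_k$ that are real on the real axis, with the supremum norm.

Such a function is zero if it vanishes at all positive integers, since these violate the Blaschke condition for a half-plane. By Montel's theorem, there is then an $m$ such that $|g'(0)|\le\|g\|/k$ whenever $g(1)=\dots=g(m)=0$. The Hahn–Banach theorem gives real $v_j$ with
$$\Bigl|g'(0)-\sum_{j=1}^m v_jg(j)\Bigr|\le\|g\|/k\quad\text{for all }g .$$
Put $w_j^{(k)}=v_j/(1+j/2)$ and take $g=K_A(z)/(1+z/2)$. Then $g'(0)=K_A'(0)$, and $g$ is bounded on $\Omega_k$ for large $k$. The domains decrease, so the error is $O_A(1/k)$. ∎

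The constant here depends on $A$. We next ask whether a bound on $\kappa$ can control it.

## 4 The Two-Point Framework

Use the coordinate $\zeta=\tanh(Lt/4)$, which maps the strip $|\operatorname{Im}t|<\pi/L$ onto the unit disc. For $\varphi\in[0,\pi]$, the distribution with mass $p=\sin^2(\varphi/2)$ at $\kappa$ and mass $1-p$ at $1$ has
$$K_\varphi(t)=\log(1-p+p\kappa^t)=\log\frac{1-2\zeta\cos\varphi+\zeta^2}{(1-\zeta)^2}=2\sum_{l\ge1}(1-\cos l\varphi)\frac{\zeta^l}l.\tag{3}$$

### 4.1 Every Spectrum Is a Mixture

**Lemma 4.1 (compare [8]).** *If the spectrum of $A$ lies in $[1,\kappa]$, then $K_A=\int K_\varphi\,d\nu(\varphi)$ for a probability measure $\nu$ on $[0,\pi]$.*

*Proof.* Let $Y=(\log\lambda)/L\in[0,1]$ for a uniformly chosen eigenvalue $\lambda$. Put $z=Lt=x+iy$ with $|y|<\pi$, and let $M(z)=\mathbb Ee^{zY}$ and $\mu=M'/M$.

We claim that $\operatorname{Re}(e^{-iy/2}\mu)\ge0$. With $Y'$ an independent copy of $Y$,
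$$|M|^2\operatorname{Re}(e^{-iy/2}\mu)=\mathbb E\bigl[e^{x(Y+Y')}\,Y\cos\bigl(y(Y-Y'-\tfrac12)\bigr)\bigr].$$
After symmetrizing, it suffices to show for $\delta=Y-Y'\ge0$ that
$$S=Y\cos\bigl(y(\delta-\tfrac12)\bigr)+Y'\cos\bigl(y(\delta+\tfrac12)\bigr)\ge0 .$$

- If $\delta\le\frac12$, then $S=\delta\cos(y(\delta-\frac12))+2Y'\cos(y\delta)\cos(y/2)\ge0$.
- If $\delta\ge\frac12$, then $\cos(y(\delta-\frac12))\ge\sin(\pi(1-\delta))\ge1-\delta$ and $Y'\le(1-\delta)Y$, so again $S\ge0$.

Applying the claim to $1-Y$ at $-z$ gives $\operatorname{Re}(e^{iy/2}(1-\mu))\ge0$. Hence
$$e^{z/2}(1-\mu)+e^{-z/2}\mu=\frac{1+\zeta}{1-\zeta}-\zeta\frac{dK_A}{d\zeta}$$
has nonnegative real part in the disc. It has real Taylor coefficients and equals $1$ at $0$. By Herglotz's theorem it equals $1+2\sum_l\zeta^l\int\cos l\varphi\,d\nu$. Comparing coefficients with (3) finishes the proof. ∎

### 4.2 The Error Curve

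Put $r_j=\tanh(Lt_j/4)$ and $\varepsilon_w(\varphi)=\sum_jw_jK_\varphi(t_j)-K_\varphi'(0)$. By Lemma 4.1, the error on any spectrum in $[1,\kappa]$ is an average of $\varepsilon_w$. Conversely, every rational $p$ is realized by a matrix. So for normalized weights,
$$\boxed{\ \sup_{\operatorname{cond}A\le\kappa}\Bigl|\sum_jw_jK_A(t_j)-K_A'(0)\Bigr|=\max_{[0,\pi]}|\varepsilon_w| .\ }\tag{4}$$
For arbitrary weights, (3) gives $\varepsilon_w(0)=0$, $\varepsilon_w(\pi)=L(\sum_jw_jt_j-1)$, and
$$\varepsilon_w'(\varphi)=-2\operatorname{Im}R_w(e^{i\varphi}),\qquad R_w(\zeta)=\frac L4\zeta-\sum_{j=1}^m\frac{w_j}{1-r_j\zeta}.\tag{5}$$
We can normalize any $w$ by subtracting $\varepsilon_w(\pi)/(Lt_1)$ from $w_1$. The error curve then becomes
$$\varepsilon_w(\varphi)-\ell(\varphi)\,\varepsilon_w(\pi),\qquad \ell(\varphi)=\frac{K_\varphi(t_1)}{Lt_1}\in[0,1].\tag{6}$$

### 4.3 The Blaschke Product of the Exponents

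Put $t_0=r_0=0$ and $y_j=\kappa^{-t_j/2}=(1-r_j)/(1+r_j)$. Define
$$N=\sum_{j=0}^my_j,\qquad \Pi=\prod_{j=1}^mr_j,\qquad B(\zeta)=\prod_{j=0}^m\frac{\zeta-r_j}{1-r_j\zeta},\qquad\beta=B'(0)=(-1)^m\Pi .$$
On the upper semicircle, $B(e^{i\varphi})=e^{i\theta(\varphi)}$, where
$$\theta=\sum_{j=0}^m2\arctan\frac{\tan(\varphi/2)}{y_j},\qquad\theta'=\sum_{j=0}^m\frac{y_j}{\sin^2(\varphi/2)+y_j^2\cos^2(\varphi/2)}.\tag{7}$$
Thus $\psi=1/\theta'$ is nondecreasing on $[0,\pi]$, and $\sin^2(\varphi/2)\le N\psi\le1$. It follows that
$$G=\exp\Bigl(\frac1\pi\int_0^\pi\log\theta'\,d\varphi\Bigr)\quad\text{satisfies}\quad N\le G\le4N .$$

## 5 Closed-Form Weights

By (5), choosing weights means choosing a rational function with poles at the $1/r_j$. The simplest choice is a multiple of $B$.

**Theorem 5.1 (Hyperbolic weights).** *Let*
$$\boxed{\ w_j=\frac{L}{2\sinh(Lt_j/2)}\prod_{\substack{1\le k\le m\\k\ne j}}\frac{\tanh(Lt_k/4)}{\tanh(L(t_k-t_j)/4)},\ }$$
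*and then adjust $w_1$ so that $\sum_jw_jt_j=1$. The resulting estimator has error at most $L\Pi/N$ whenever $\operatorname{cond}A\le\kappa$.*

*Proof.* The function $\frac L4\beta B$ equals $\frac L4\zeta+O(1)$ at infinity and has simple poles at the $1/r_j$. Up to a real constant it is therefore $R_w$, with
$$w_j=\frac L4\,\frac{1-r_j^2}{r_j}\prod_{k\ne j}r_k\frac{1-r_jr_k}{r_k-r_j}.$$
These are the stated weights. By (5), $\varepsilon_w'=-\frac12L\beta\sin\theta$. For $0\le a<b\le\pi$, the second mean value theorem gives
$$\Bigl|\int_a^b\sin\theta\,d\varphi\Bigr|=\Bigl|\int_a^b\psi\cdot(\cos\theta)'\,d\varphi\Bigr|\le2\psi(b)\le\frac2N .$$
So $|\varepsilon_w(\varphi)|$ and $|\varepsilon_w(\varphi)-\varepsilon_w(\pi)|$ are both at most $L\Pi/N$. Now apply (6) and (4). ∎

**Remark (Consecutive integers).** For $t_j=j$, write $\Pi_j=r_1\cdots r_j$. Before normalization,
$$w_j=(-1)^{j-1}\frac{L}{2\sinh(jL/2)}\cdot\frac{\Pi_m}{\Pi_j\,\Pi_{m-j}} .$$
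As $\kappa\downarrow1$ these tend to the weights of $k_{0:m}$. For fixed $\kappa$ we have $\inf_j\Pi_j>0$, so their $\ell^1$ norm stays bounded as $m$ grows. They therefore avoid the exponential noise amplification found in [1].

## 6 Why No Weights Succeed Uniformly

### 6.1 The Lower Bound

We now show that Theorem 5.1 is optimal up to a factor of $24$. The proof pairs the error curve with a function that vanishes at every sampled exponent.

**Theorem 6.1 (Lower bound).** *For every $w\in\mathbb R^m$ and every real constant $c$,*
$$\max_{[0,\pi]}|\varepsilon_w+c|\ \ge\ \frac{N}{N+2}\cdot\frac{L\Pi}{2G}.$$
*Consequently,*
$$\boxed{\ \frac{L\Pi}{8(N+2)}\le\mathcal E_T(\kappa)\le\frac{L\Pi}{N}.\ }$$

The first inequality shows that the bound persists if the spectral interval is known and a constant bias correction is allowed.

*Proof.* **Step 1: Critical points.** By Rolle's theorem, $B'$ has zeros $c_k\in(r_{k-1},r_k)$ for $k=1,\dots,m$. The function
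$$\frac{\zeta B'}{B}=1+\sum_{j=1}^m\frac{(1-r_j^2)\zeta}{(\zeta-r_j)(1-r_j\zeta)}$$
has degree $2m$ and is invariant under $\zeta\mapsto1/\zeta$. Its zeros are therefore exactly the $c_k$ and $1/c_k$, all simple. On the circle it equals $\theta'=|B'|$. Jensen's formula for $B'$ gives
$$c_1\cdots c_m=\Pi/G.\tag{8}$$

**Step 2: A test function.** Let
$$D(\zeta)=\zeta\prod_{k=1}^m\frac{\zeta-c_k}{1-c_k\zeta},\qquad F=\frac{B}{\zeta B'}\operatorname{artanh}D .$$
The zeros of $D$ cancel the poles at the $c_k$. Since $\operatorname{artanh}D$ has bounded imaginary part, $F\in H^2$. Its Taylor coefficients are real, it vanishes at $r_0,\dots,r_m$, and $|F'(0)|=\Pi/G$.

Write $D(e^{i\varphi})=e^{i\Theta(\varphi)}$, where $\Theta$ increases from $0$ to $(m+1)\pi$ on $[0,\pi]$. Then, almost everywhere,
$$\operatorname{Im}F(e^{i\varphi})=\frac\pi4\,\psi\,\operatorname{sgn}\sin\Theta .$$
By (5) and Parseval's identity for sine series,
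$$\int_0^\pi\varepsilon_w'\operatorname{Im}F\,d\varphi=\pi\sum_jw_jF(r_j)-\frac{\pi L}4F'(0)=-\frac{\pi L}4F'(0).$$
The right side does not depend on the weights.

Define $\varphi_k$ by $\Theta(\varphi_k)=k\pi$. The second mean value theorem on each $[\varphi_{k-1},\varphi_k]$ gives
$$\frac{L\Pi}G\le\sum_{k=1}^{m+1}\Bigl|\int_{\varphi_{k-1}}^{\varphi_k}\psi\,\varepsilon_w'\,d\varphi\Bigr|\le(\max\varepsilon_w-\min\varepsilon_w)\sum_{k=1}^{m+1}\psi(\varphi_k).\tag{9}$$

**Step 3: Interlacing.** By (7), the argument of a single Blaschke factor lies in $[0,\pi]$ and increases with its zero. Since $c_k>r_{k-1}$, we get $\Theta\ge\theta-\pi$. Hence $\theta(\varphi_k)\le(k+1)\pi$.

For $1\le k\le m-1$, the interval on which $(k+1)\pi\le\theta\le(k+2)\pi$ thus lies to the right of $\varphi_k$. Its length is $\int\psi\,d\theta\ge\pi\psi(\varphi_k)$. These intervals have total length at most $\pi$. The last two terms of the sum in (9) are each at most $1/N$. Therefore
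$$\sum_{k=1}^{m+1}\psi(\varphi_k)\le1+\frac2N .$$
With (9), this proves the first claim. The second follows from (4), $G\le4N$ and Theorem 5.1. ∎

When $N$ is large, the lower bound has the correct constant.

**Theorem 6.2 (Sharp asymptotics).** *Along any sequence of pairs $(T,\kappa)$ with $N\to\infty$,*
$$\boxed{\ \mathcal E_T(\kappa)\sim\frac{L\Pi}{2G}=\frac L2\,c_1\cdots c_m ,\ }$$
*where the $c_k$ are the critical points of $B$ in the unit disc.*

*Proof.* Theorem 6.1 and (8) give the lower bound and the equality. Appendix A.1 gives the upper bound. ∎

### 6.2 The Error Floor

Let $\mathcal E_\infty(\kappa)=\lim_{m\to\infty}\mathcal E_{\{1,\dots,m\}}(\kappa)$. The limit exists because the sequence is nonincreasing.

**Corollary 6.3 (Error floor).** *Put $\vartheta=\sum_{k\in\mathbb Z}(-1)^k\kappa^{-k^2/2}$. For every $\kappa>1$ we have $\vartheta>0$ and*
$$\frac1{24}\le\frac{\mathcal E_\infty(\kappa)}{L\,(1-\kappa^{-1/2})\,\vartheta}\le1 .$$
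*As $\kappa\downarrow1$,*
$$\boxed{\ \mathcal E_\infty(\kappa)\sim\frac{e}{\sqrt{8\pi}}\,L^{3/2}\,e^{-\pi^2/(2L)} .\ }$$

*Proof.* As $m\to\infty$, we have $N\to(1-\kappa^{-1/2})^{-1}$. Gauss's product identity and Poisson summation give
$$\Pi\to\prod_{j\ge1}\frac{1-\kappa^{-j/2}}{1+\kappa^{-j/2}}=\vartheta=\sqrt{\frac{2\pi}L}\sum_{k\in\mathbb Z}e^{-2\pi^2(k+1/2)^2/L}.$$
The two-sided bound follows from Theorem 6.1, since $N+2\le3N$.

Now let $L\to0$. Choose $m=m(L)$ so large that $mL\to\infty$, $\Pi\sim\vartheta$ and $\mathcal E_{\{1,\dots,m\}}\sim\mathcal E_\infty$. Then $N\sim2/L$, and $y_j/N\sim y_j-y_{j+1}$ uniformly in $j$. So (7) is a Riemann sum, and for $0<\varphi<\pi$,
$$\frac{\theta'(\varphi)}N\to\int_0^1\frac{dy}{\sin^2(\varphi/2)+y^2\cos^2(\varphi/2)}=\frac{\pi-\varphi}{\sin\varphi}.$$
The geometric means of $\pi-\varphi$ and $\sin\varphi$ on $[0,\pi]$ are $\pi/e$ and $1/2$. Since $0\le\log(\theta'/N)\le-2\log\sin(\varphi/2)$, dominated convergence gives $G\sim4\pi/(eL)$. Substitute this and $\vartheta\sim2\sqrt{2\pi/L}\,e^{-\pi^2/(2L)}$ into Theorem 6.2. ∎

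**Example.** For $\kappa=100$ and any positive integer exponents, $\Pi>0.8$ and $N<10/9$. Theorem 6.1 gives $\mathcal E_T>0.148$. So every log-linear estimator misses $(\det A)^{1/n}$ by a factor above $1.15$ on some such matrix, however many traces it uses.

### 6.3 Comparison with the Lagrange Weights

Let $W_m(\kappa)$ be the supremum of $|e_m(A)|$ over $\operatorname{cond}A\le\kappa$.

**Proposition 6.4 (Best Lagrange order).** *As $\kappa\downarrow1$,*
$$\inf_{m\ge1}W_m(\kappa)=\exp\Bigl(-\frac{\pi^2}{3L}+O\bigl(\log\tfrac1L\bigr)\Bigr),$$
*and $m=\lfloor2\pi/(\sqrt3L)\rfloor$ attains this rate.*

*Proof.* See Appendix A.2. ∎

This order is about $1.15$ times the Taylor radius $\pi/L$. In the well-conditioned limit, it supports the advice of [1] to stop near that radius, read as a worst-case rule.

## 7 Conclusion

- **What works.** Suitable products of powers of normalized traces converge to the determinant of every SPD matrix. When $\kappa$ is known, the hyperbolic weights have an explicit error bound within an absolute factor of the best log-linear one.
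- **What does not work.** The Lagrange weights diverge for almost every matrix of order at least $3$. No weights on integer powers converge uniformly for any $\kappa>1$.
- **Practical recommendations.** Equation (4) gives the exact worst-case error of any proposed weights by a one-variable maximization. A guarantee below $\mathcal E_\infty(\kappa)$ requires a different kind of estimator, such as polynomial approximation of $\log$. The hyperbolic weights target the worst case and need not beat $k_{0:m}$ on a given smooth spectrum.

### Future Work

The matrices behind Theorem 6.1 may have large dimension, and the log-linear minimax error at fixed $n$ remains open. Explicit weights for Proposition 3.3 would also be useful.

## Appendix

### A.1 Upper Bound in Theorem 6.2

We flatten the oscillation of the error curve with a polynomial multiplier, as in the Bernstein–Szegő treatment of weighted Chebyshev polynomials. It suffices to prove the bound along a subsequence of any given sequence with $N\to\infty$.

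**Step 1: A limiting profile.** Put $u_N=N\psi$. It is nondecreasing and lies between $\sin^2(\varphi/2)$ and $1$. By (7), $1/u_N$ is a convex combination of the functions $(\sin^2(\varphi/2)+y^2\cos^2(\varphi/2))^{-1}$ with $0<y\le1$. So $u_N$ is bounded in $C^2[\eta,\pi]$ for each $\eta>0$.

Pass to a subsequence with $u_N\to u$ locally uniformly on $(0,\pi]$. The limit is monotone, so it extends continuously to $0$. Dominated convergence gives
$$\frac NG\to\gamma=\exp\Bigl(\frac1\pi\int_0^\pi\log u\,d\varphi\Bigr)\ge\frac14 .$$

**Step 2: The multiplier.** Fix $\delta>0$. By approximating a truncation of $\log u$ uniformly, choose a cosine polynomial $\sum_{l\ge0}a_l\cos l\varphi\ge\log u$ with $a_0\le\log\gamma+\delta$. For $0<\rho<1$, the function
$$g_0(\zeta)=\frac{1-\zeta^2}{1-\rho\zeta^2}\exp\Bigl(-\sum_{l\ge1}a_l\zeta^l\Bigr)$$
satisfies $|g_0|u\le2e^{a_0}/(1+\rho)$ on the semicircle. Take $\rho$ close to $1$, truncate the Taylor series of $g_0/(1-\zeta^2)$, and multiply back by $1-\zeta^2$. This gives a real polynomial $g$, independent of $N$, with
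$$g(0)=1,\qquad g(\pm1)=0,\qquad|g(e^{i\varphi})|\,u(\varphi)\le e^{2\delta}\gamma .$$

**Step 3: The weights.** Let $S$ be the principal part of $B(\zeta)g(1/\zeta)$ at $0$. The real rational function $\frac L4\beta\,(B(\zeta)g(1/\zeta)-S(\zeta))$ equals $\frac L4\zeta+O(1)$ at infinity. Its finite poles are simple and lie among the $1/r_j$. So it is $R_w$ plus a real constant, for some real $w$. By (5),
$$\varepsilon_w'=-\tfrac12L\beta\operatorname{Im}\bigl(e^{i\theta}\bar g-S\bigr),\qquad\bar g=g(e^{-i\varphi}).$$
The $j$-th factor of $B$ has squared modulus
$$1-\frac{(1-r_j^2)(1-|\zeta|^2)}{|1-r_j\zeta|^2}\le1-y_j(1-|\zeta|^2).$$
Hence $|B|^2\le e^{-N(1-|\zeta|^2)}$ in the disc, and each Taylor coefficient of $B$ tends to $0$. The coefficients of $S$ are fixed finite combinations of these. So $S\to0$ uniformly on the circle.

**Step 4: The error.** Since $g(1)=0$, integration by parts gives
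$$N\int_0^\varphi e^{i\theta}\bar g=-i\bigl(e^{i\theta}\bar g\,u_N\bigr)(\varphi)+i\int_0^\varphi e^{i\theta}(\bar g\,u_N)' .$$
The part of the last integral within $[0,\eta]$ is $O(\eta)$, because $g=O(\eta)$ there and $u_N$ has total variation at most $1$. On the remaining part, write $e^{i\theta}=u_N(e^{i\theta})'/(iN)$ and integrate by parts again to get $O_\eta(1/N)$. So the last integral tends to $0$ uniformly in $\varphi$.

Also $|g|u_N\to|g|u$ uniformly, and $g(-1)=0$. Therefore
$$\max|\varepsilon_w|\le\frac{L\Pi}{2N}\bigl(e^{2\delta}\gamma+o(1)\bigr),\qquad\varepsilon_w(\pi)=o\Bigl(\frac{L\Pi}N\Bigr).$$
Normalizing by (6) gives $\mathcal E_T\le(e^{2\delta}+o(1))\,L\Pi/(2G)$. Let $\delta\downarrow0$. ∎

### A.2 Proof of Proposition 6.4

Assume that $L$ is small, and in particular at most $1$.

**Step 1: Fourier transform.** Parametrize two-point spectra by $p=1/(1+e^s)$. By (4),
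$$W_m=\sup_{s\in\mathbb R}|\epsilon(s)|,\qquad\epsilon(s)=\Lambda_m\bigl[\log(1+e^{Lt-s})\bigr].$$
The coefficients of $\Lambda_m$ have absolute sum at most $2^{m+1}+1$, so $|\epsilon(s)|\le e^{3m-|s|}$. For $s<0$, this uses that $\Lambda_m$ annihilates $Lt-s$.

The second $s$-derivative of $\log(1+e^{Lt-s})$ is the logistic density centered at $Lt$. Its Fourier transform is $e^{iLt\xi}\,\pi\xi/\sinh\pi\xi$. Hence
$$|\hat\epsilon(\xi)|=\frac{\pi|E(L\xi)|}{\xi\sinh\pi\xi},$$
where
$$E(\omega)=\Lambda_m[e^{i\omega t}]=-\sum_{k=1}^m\frac{(1-e^{i\omega})^k}{k}-i\omega=-i\int_0^\omega(1-e^{iv})^m\,dv .$$

**Step 2: Upper bound.** The tangent at $\pi/3$ to the concave function $\log(2\sin(v/2))$ gives
$$|1-e^{iv}|\le\exp\bigl(\tfrac{\sqrt3}2(v-\tfrac\pi3)\bigr)$$
on $(0,2\pi)$. The inequality is trivial for larger $v$. With $b=\frac{\sqrt3}2(m-1)$, we get $|E(\omega)|\le\omega^2e^{b(\omega-\pi/3)}$ for $\omega\ge0$.

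For the stated $m$, we have $\frac{\sqrt3}2\le\frac\pi L-b\le\sqrt3$. Fourier inversion and $x/\sinh x\le(1+2x)e^{-x}$ give
$$W_m\le\int_0^\infty\frac{|E(\omega)|\,d\omega}{\omega\sinh(\pi\omega/L)}\le e^{-b\pi/3}\int_0^\infty(1+2\omega)e^{-\sqrt3\omega/2}\,d\omega=O\bigl(e^{-\pi^2/(3L)}\bigr).$$

**Step 3: Lower bound.** Now let $m$ be arbitrary. Use $|\hat\epsilon|\le\int|\epsilon|$ and split the integral at $|s|=4m+10/L$. For $0<\omega\le\pi$ this yields
$$(4m+10/L)\,W_m\ge L\,|E(\omega)|\,e^{-\pi\omega/L}-e^{-m-10/L}.\tag{10}$$
With $a=1-e^{i\pi/3}=e^{-i\pi/3}$, we have
$$|E(\pi/3)|=\Bigl|\sum_{k>m}\frac{a^k}k\Bigr|=\Bigl|\int_0^1\frac{x^m\,dx}{1-ax}\Bigr|\ge\frac1{2(m+1)},$$
because $\operatorname{Re}\frac1{1-ax}\ge\frac12$. For $m\le L^{-2}$, inequality (10) at $\omega=\pi/3$ therefore gives $W_m\ge cL^5e^{-\pi^2/(3L)}$ with an absolute $c>0$.

For $m>L^{-2}$, use $|E(\pi)|\ge2^m/m$. Then (10) at $\omega=\pi$ gives $W_m\ge1$ once $L$ is small. ∎
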